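\documentclass{article}
\usepackage{times,amsmath,amsthm,amssymb,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\at}[1]{\langle #1\rangle}

\title{On the Exponential Gap between Valid and Decomposable\\ Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sum-Product Network (SPN) is \emph{valid} if one evaluation returns the probability of any given evidence. The known theory of SPNs, including their correspondence with Bayesian Networks (BNs), assumes the sufficient conditions of completeness and consistency. We prove that this assumption has an exponential cost. There are distributions over $N$ Boolean variables that have valid SPNs of polynomial size, while complete and consistent SPNs need size $2^{\Omega(N)}$ to come within total variation distance $1-2^{-\Omega(N)}$ of them. In fact, every sparse, weakly coupled determinantal point process has an exact valid SPN of polynomial size, with no subtraction or division. The same method converts every sparse, weakly coupled BN, of any tree-width, into a polynomial-size SPN of height four that answers all marginal queries with small relative error. We also show that deciding validity is coNP-complete, and we give a condition on the support under which valid SPNs do have small normal forms.
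\end{abstract}

\section{Introduction}
Sum-Product Networks (SPNs) were designed so that a single bottom-up pass answers a marginal query. \citet{poon} call a network with this property \emph{valid}, and they define a distribution to be representable when a valid SPN computes it. They give two structural conditions, completeness and consistency, that together imply validity. They also give a valid network over two variables that satisfies neither.

Later theory has concentrated on the structural conditions. \citet{zhao} show that a complete and consistent SPN has a decomposable normal form of quadratic size. They convert the normal form into a Bayesian Network (BN), from which Variable Elimination (VE) rebuilds the SPN. In this picture an SPN is a stored run of VE, and it escapes high tree-width by exploiting context-specific independence (CSI). Without such structure, the standard conversion of a BN into an SPN is exponential in the tree-width. \citet{zhao} note that the two conditions are not necessary for validity, and restrict attention to networks that satisfy them.

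This leaves a basic question: does the picture describe valid SPNs in general? Equivalently, does every valid SPN have a normal form of polynomial size? There were reasons to expect so. Consistency saves only a polynomial factor over decomposability. Moreover, validity forces the structural conditions once it is required of every sub-network \citep{poon}, or for every choice of leaf functions \citep{martens}. We know of no earlier superpolynomial separation.

We show that the answer is no, and that the gap is as large as possible up to the constant in the exponent. An incomplete sum node undercounts and an inconsistent product node overcounts. We arrange for these errors to cancel exactly, on all $3^N$ queries at once, in models whose dependency graph is an expander.

The paper makes four contributions. First, we separate valid SPNs from complete and consistent SPNs by $N^{O(1)}$ against $2^{\Omega(N)}$, even when the latter may approximate. The upper bound holds for all sparse, weakly coupled determinantal point processes (DPPs). Second, we convert sparse, weakly coupled BNs into approximating SPNs whose size does not depend on tree-width, without using CSI. Third, we show that any arithmetic circuit for the marginals of a distribution becomes a valid SPN of linear size after mixing with the uniform distribution. As a consequence, validity is coNP-complete. Fourth, we give a hidden-variable semantics for all valid SPNs, and use it to extend the normal form theorem to distributions whose support has no two neighboring states.

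\section{Related Work}
The closest work is the analysis of validity by \citet{poon} and \citet{martens}. Their example of a valid network outside the structural class rests on the identity $1+\lambda\lb=\lambda+\lb$, which holds for the two indicators of a variable under any evidence. This identity is our starting point. \citet{martens} prove that validity is coNP-hard for an extension of SPNs. Our hardness result holds for the original model. They also prove that the uniform distribution over the spanning trees of a complete graph has polynomial-time marginals but no complete and decomposable SPN of polynomial size. \citet{zhao} and \citet{peharz} reduce consistency to decomposability, and \citet{choi} study what it means for an arithmetic circuit to compute marginals. \citet{poon} suggest, as future work, that invalid SPNs might serve for approximate inference. Our conversion of BNs gives a guarantee of this kind.

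DPPs are a standard test of the generality of tractable circuits. \citet{zhang20} prove lower bounds for representing them by restricted probabilistic circuits. \citet{zhang21} capture them by generating circuits, which use negative weights. \citet{broadrick} show, assuming $\mathrm{FP}\ne\#\mathrm{P}$, that tractable marginals do not imply an efficient circuit for the network polynomial. Our networks exploit the same distinction, since they need to agree with the network polynomial only on inputs that encode evidence.

We borrow several techniques. \citet{hrubes} showed that a small multiple of an efficiently computable polynomial can be computed monotonically after a fixed positive polynomial is added. Lemma~\ref{lem:absorb} and Thm.~\ref{thm:mix} are Boolean-input versions of his idea. On its own, that idea gives only tiny perturbations of a product distribution, which are easy to approximate. The new step that reaches interactions of constant strength is the factorization in Sec.~\ref{sec:factor}. It uses a majorant series of a classical kind \citep{lax}. Lemma~\ref{lem:bnlocal} is a standard cluster expansion \citep{kp,dobrushin}. Truncating such expansions is a known way to approximate partition functions, using subtraction \citep{barvinok,hpr}. The link between nonnegative logarithmic expansions and unions of independent random sets is studied by \citet{forsstrom}. Our lower bound starts from the usual decomposition of a monotone circuit into balanced products \citep{valiant,martens}.

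\section{Preliminaries}
We write $1{:}N$ for $\{1,\ldots,N\}$ and consider Boolean variables $X_1,\ldots,X_N$ with $N\ge2$. A \emph{state} is a vector $\x\in\{0,1\}^N$. \emph{Evidence} is a vector $\e\in\{0,1,*\}^N$, where $*$ marks an unobserved variable. For a distribution $p$, $p(\e)$ is the total probability of the states that agree with $\e$. Total variation distance is $\mathrm{TV}(p,p')=1-\sum_\x\min(p(\x),p'(\x))$. Throughout, $\Delta\ge1$ is a fixed integer and $\kappa\in(0,1/2]$ is a fixed real number. Implicit constants may depend on both.

\subsection{Bayesian Network}
A BN $\cB$ is a directed acyclic graph with a conditional probability distribution (CPD) at each node. It defines $\Pr_\cB(\x)=\prod_i\Pr(x_i\mid\x_{Pa(i)})$, where $Pa(i)$ is the set of parents of $i$.

\begin{definition}
A BN is \emph{$\eta$-weak} if its underlying undirected graph $G$ has maximum degree at most $\Delta$, and there are $\pi_i\in[\kappa,1-\kappa]$ such that $|\Pr(X_i=1\mid\x_{Pa(i)})-\pi_i|\le\eta$ for all $i$ and $\x$.
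\end{definition}

\subsection{Determinantal Point Process}
Every real symmetric $N\times N$ matrix $Q$ with eigenvalues in $[0,1]$ defines a unique distribution in which $\Pr(X_i=1\text{ for all }i\in J)$ is the principal minor $\det Q_J$, for every $J\subseteq1{:}N$ \citep{kulesza}. It is called the DPP with kernel $Q$.

\begin{definition}
A DPP is \emph{$\eta$-weak} if $\pi_i=Q_{ii}\in[\kappa,1-\kappa]$ for all $i$, $|Q_{ij}|\le\eta$ for all $i\ne j$, and the graph $G$ of nonzero off-diagonal entries has maximum degree at most $\Delta$.
\end{definition}

In both definitions $\eta$ will be a constant independent of $N$, and $G$ may have tree-width $\Omega(N)$.

\subsection{Sum-Product Network}
Each variable $X_i$ has two indicators $\lambda_i,\lb_i$. Evidence sets $(\lambda_i,\lb_i)$ to $(1,0)$, $(0,1)$ or $(1,1)$ when $e_i$ is $1$, $0$ or $*$, respectively.

\begin{definition}[\citealp{poon}]
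An SPN $\cS$ is a rooted directed acyclic graph whose leaves are indicators and whose other nodes are products or sums with nonnegative real weights. Its size $|\cS|$ counts nodes and edges, and $\cS(\e)$ is its value on the indicators of $\e$. It is \emph{valid} if, for every $\e$, $\cS(\e)$ equals the sum of $\cS(\x)$ over the states that agree with $\e$.
\end{definition}

When $\cS$ is nonzero on some state, $\Pr_\cS$ is the distribution proportional to $\cS(\x)$. The \emph{scope} of a node is the set of variables with an indicator at or below it. An SPN is \emph{complete} if the children of each sum node have equal scopes. It is \emph{consistent} if no product node has $\lambda_i$ in the sub-network of one child and $\lb_i$ in that of another. It is \emph{decomposable} if the children of each product node have disjoint scopes. In statements about complete and consistent SPNs, the scope of the root is the set of all variables.

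We use the normal form theorem of \citet[Sec.~4.1]{zhao}: every complete and consistent SPN $\cS$ has a complete and decomposable SPN of size $O(|\cS|^2)$ with the same distribution.

It is convenient to allow nonnegative constants as leaves. We call the result a \emph{positive circuit}. The constants can be removed afterwards.

\begin{lemma}\label{lem:const}
Let $p$ be a distribution and $\varepsilon\ge0$. If a positive circuit $g$ satisfies $(1-\varepsilon)p(\e)\le g(\e)\le p(\e)$ for all $\e$, then so does an SPN of size $O(|g|)$.
\end{lemma}
\begin{proof}
Obtain $g_1$ from $g$ by replacing $\lb_1$ with $0$ and then each constant leaf $c$ with $c\lambda_1$. Obtain $g_0$ symmetrically. When $e_1\ne*$, the SPN $\lambda_1g_1+\lb_1g_0$ agrees with $g$. When $e_1=*$, its value is the sum of its values at $e_1=1$ and $e_1=0$, and the same is true of $p$.
\end{proof}

\subsection{Power Series}
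List the $n=2N$ indicators as $(z_v)_{v\in V}$. We work with formal power series in these variables, and write $f\preceq g$ for coefficientwise inequality. The parts of $f$ of degree at most $k$ and above $k$ are $f_{\le k}$ and $f_{>k}$. We write $f\at{t}$ for the value of $f$ when every $z_v$ equals $t$. For $f\succeq0$ and $t\ge0$,
\begin{equation}\label{eq:tail}
f_{>k}\at{t}\le2^{-k}f\at{2t}.
\end{equation}
Let $\ell(t)=-\log(1-t)=\sum_{k\ge1}t^k/k$.

A nonnegative series is \emph{easy} if, for every $D$, its homogeneous parts of degree at most $D$ have positive circuits of size $(nD)^{O(1)}$. Easy series are closed under sums and products of polynomially many terms and under deletion of homogeneous parts. Substituting an easy series without constant term into a nonnegative univariate series also gives an easy series. In each case one computes degree by degree, at a cost of $D^{O(1)}$ nodes per operation.

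Given a graph $G$ on $1{:}N$ of maximum degree at most $\Delta$, let $\Gamma$ be the graph on $V$ that joins two distinct indicators when their variables are equal or adjacent in $G$. Its degrees are at most $d=2\Delta+1$. A nonconstant monomial is \emph{connected} if its indicators induce a connected subgraph of $\Gamma$. This happens exactly when its variables induce a connected subgraph of $G$. A connected set of $j$ vertices is the vertex set of a walk with $2(j-1)$ steps. Hence the number of connected monomials of degree $k$ is at most
\begin{equation}\label{eq:count}
\sum_{j=1}^k nd^{2(j-1)}\binom{k-1}{j-1}\le n(d^2+1)^k.
\end{equation}

\section{Main Results}
We state the results first and prove them in the subsections that follow.

\begin{theorem}\label{thm:sep}
There are a constant $c>0$ and, for infinitely many $N$, a distribution $p$ over $N$ Boolean variables with the following properties.
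\begin{enumerate}
\item[(a)] A valid SPN $\cS$ of size $N^{O(1)}$ satisfies $\cS(\e)=p(\e)$ for all $\e$.
\item[(b)] Every complete and consistent SPN $\cS'$ of size at most $2^{cN}$ has $\mathrm{TV}(p,\Pr_{\cS'})\ge1-2^{-cN}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Every distribution has a complete and decomposable SPN of size $O(N2^N)$, so the size bound in (b) is optimal up to the value of $c$.
\end{remark}

Part (a) is an instance of the first of two conversion theorems.

\begin{theorem}\label{thm:dpp}
There is $\eta=\eta(\Delta,\kappa)>0$ such that every $\eta$-weak DPP $p$ has a valid SPN $\cS$ of size $N^{O(1)}$ with $\cS(\e)=p(\e)$ for all $\e$.
\end{theorem}

\begin{theorem}\label{thm:bn}
There is $\eta=\eta(\Delta,\kappa)>0$ such that, for every $\eta$-weak BN $\cB$ and every $\varepsilon\in(0,1)$, some tree-shaped SPN $\cS$ of height at most four and size $(N/\varepsilon)^{O(1)}$ satisfies
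\[
(1-\varepsilon)\Pr\nolimits_\cB(\e)\le\cS(\e)\le\Pr\nolimits_\cB(\e)\qquad\text{for all }\e.
\]
For $\Delta\ge3$, an infinite family of these BNs satisfies Thm.~\ref{thm:sep}(b) for some $c>0$.
\end{theorem}

The next theorem needs no assumption on the dependency graph. Let $\mathrm{unif}$ denote the uniform distribution.

\begin{theorem}\label{thm:mix}
Suppose that a circuit of size $s$, made of sums and products with arbitrary real weights and constants, outputs $p(\e)$ on the indicators of every $\e$. Then, for all sufficiently small $\varepsilon>0$, the distribution $(1-\varepsilon)\mathrm{unif}+\varepsilon p$ has a valid SPN of size $O(s+N)$.
\end{theorem}

\begin{corollary}\label{cor:conp}
Deciding whether an SPN with nonnegative rational weights is valid is coNP-complete.
\end{corollary}

Our last theorem identifies a case in which validity gives only a polynomial advantage.

\begin{theorem}\label{thm:isolated}
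Let $\cS$ be a valid SPN. If no two states in the support of $\Pr_\cS$ differ in exactly one variable, then a complete and consistent SPN of size $O(N|\cS|)$ has the same distribution.
\end{theorem}

\begin{remark}
All spanning trees of a graph have the same number of edges. Thm.~\ref{thm:isolated} therefore extends the exact spanning tree lower bound of \citet{martens} to all valid SPNs. In particular, the uniform component in Thm.~\ref{thm:mix} cannot be removed.
\end{remark}

\subsection{Positive Factorization}\label{sec:factor}
Let $\mu$ be the product distribution with $\mu(X_i=1)=\pi_i\in[\kappa,1-\kappa]$. Checking the three values of each $e_i$ shows that, on evidence,
\begin{equation}\label{eq:mu}
\mu(\e)=\prod_i\bigl(\pi_i\lambda_i+(1-\pi_i)\lb_i\bigr)
=\prod_i(1-\pi_i+\pi_i\lambda_i)\bigl(\pi_i+(1-\pi_i)\lb_i\bigr).
\end{equation}
The last expression is neither complete nor consistent. It has a strictly increasing factor for each indicator, and such factors can absorb negative terms. For example, $(1+z_u)(1+z_v)(1-z_uz_v/4)=1+z_u+z_v$ on Boolean inputs. The first lemma records how much of each factor we may spend.

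\begin{lemma}\label{lem:budget}
Let $q(0)=1$ and $0<q(1)\le1+\kappa$. Then $\mu(\e)=L\prod_vq(z_v)$ on evidence, where $L$ is a product of $n$ univariate affine functions with nonnegative coefficients.
\end{lemma}
\begin{proof}
Each factor on the right of Eq.~\ref{eq:mu} grows by a ratio of at least $1/(1-\kappa)\ge1+\kappa$ when its indicator changes from $0$ to $1$. After division by $q$, it is still positive and nondecreasing on $\{0,1\}$. Such a function has the required form.
\end{proof}

A weak model has interactions on connected sets of every size, and all of them must share this constant allowance. We will pay for each large set out of its smaller pieces. Fix
\[
r=1+4/\kappa,\qquad\gamma=\frac1{2r},\qquad b=\frac1{512d},\qquad\beta=\frac{b^2\gamma}{16}.
\]
Note that $\gamma\le\kappa/8\le1/16$.

\begin{definition}
A nonnegative series is \emph{local} if all its monomials are connected and each monomial of degree $k$ has coefficient at most $\beta^k$.
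\end{definition}

\begin{lemma}\label{lem:xi}
There are easy series $(\xi_v)_{v\in V}$ such that:
\begin{enumerate}
\item[(i)] every monomial of $\xi_v$ is connected and contains $z_v$, and $\xi_v\at{2r}\le1$;
\item[(ii)] $\xi_v^2\preceq\xi_v/2$;
\item[(iii)] $(2d+1)\sum_v\xi_v\preceq\sum_v\ell(\gamma z_v)+\sum_{uv}\xi_u\xi_v$, where $uv$ ranges over the edges of $\Gamma$;
\item[(iv)] every local series is $\preceq\sum_v\xi_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta(t)=\sum_{k\ge0}t^k/(k+1)^2$. Then $\theta(1)<2$, $\theta-1\preceq\ell$ and $\theta\preceq1+t\theta$. If $i+j=k$, one of $i+1$ and $j+1$ is at least $(k+1)/2$. Thus
\[
\sum_{i+j=k}\frac1{(i+1)^2(j+1)^2}\le2\theta(1)\frac4{(k+1)^2},
\]
so $\theta^2\preceq16\theta$. Since $(\theta-1)^2\preceq\theta^2$ has no constant term, also $(\theta-1)^2\preceq16(\theta-1)$.

Define the series by the equations
\begin{equation}\label{eq:xi}
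\xi_v=b\bigl(\theta(\gamma z_v)-1\bigr)\,\theta(bs_v),\qquad s_v=\sum_{u\text{ adjacent to }v}\xi_u.
\end{equation}
The right side is divisible by $z_v$, so its part of degree $k$ depends only on the parts of the $\xi_u$ of degree below $k$. Iterating from zero therefore gives nonnegative series that increase coefficientwise to a solution. The $D$th iterate is correct through degree $D$, so the $\xi_v$ are easy.

(i) Both properties are preserved by an iteration. For the second, $2r\gamma=1$, so the new value is at most $b(\theta(1)-1)\theta(bd)\le2b\le1$.

(ii) Squaring Eq.~\ref{eq:xi} gives $\xi_v^2\preceq256\,b\,\xi_v\preceq\xi_v/2$.

(iii) From $\theta\preceq1+t\theta$ and $\theta-1\preceq\ell$ we get $\xi_v\preceq b\,\ell(\gamma z_v)+b\,s_v\xi_v$. Sum over $v$, and use $\sum_vs_v\xi_v=2\sum_{uv}\xi_u\xi_v$ and $2b(2d+1)\le1$.

(iv) Let $m=\prod_{u\in W}z_u^{k_u}$ be connected, with all $k_u\ge1$ and total degree $k$. Root a spanning tree of $W$ at some $v$. Let $c_u$ be the number of children of $u$, and let $m_u$ be the part of $m$ on the subtree at $u$. By Eq.~\ref{eq:xi}, the coefficient of $m_u$ in $\xi_u$ is at least
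\[
b\,\frac{\gamma^{k_u}}{(k_u+1)^2}\,\frac{b^{c_u}}{(c_u+1)^2}
\]
times the product of the corresponding coefficients at the children of $u$. Since $(j+1)^2\le4^j$ and $|W|\le k$, the coefficient of $m$ in $\xi_v$ is at least $b^{|W|}(\gamma/4)^k(b/4)^{|W|-1}\ge\beta^k$.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $\varphi^+$ and $\varphi^-$ be local, and put
\begin{gather*}
A=\varphi^++\sum_v\ell(\gamma z_v)+\sum_{uv}\ell(\xi_u\xi_v),\qquad
B=\varphi^-+\sum_v\deg_\Gamma(v)\,\ell(\xi_v),\\
P_{uv}=1+\sum_{k\ge1}(\xi_u^k+\xi_v^k).
\end{gather*}
Then $0\preceq B\preceq A$ and $B\at{2r}\le(2d+1)n$. All monomials of $A$ and of $P_{uv}-1$ are connected, and
\begin{equation}\label{eq:factor}
\exp(\varphi^+-\varphi^-)\prod_v\frac1{1-\gamma z_v}=\exp(A-B)\prod_{uv}P_{uv}.
\end{equation}
\end{lemma}
\begin{proof}
Summing the geometric series gives
\[
P_{uv}=\frac{1-\xi_u\xi_v}{(1-\xi_u)(1-\xi_v)},\qquad
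\log P_{uv}=\ell(\xi_u)+\ell(\xi_v)-\ell(\xi_u\xi_v).
\]
Taking logarithms now verifies Eq.~\ref{eq:factor}. By Lemma~\ref{lem:xi}(ii), $\ell(\xi_v)\preceq\sum_{k\ge1}\xi_v^k\preceq2\xi_v$. Parts (iv) and (iii) then give $B\preceq(2d+1)\sum_v\xi_v\preceq A$. The bound on $B\at{2r}$ and the claims of connectedness follow from part (i).
\end{proof}

Every factor on the right of Eq.~\ref{eq:factor} is a nonnegative series, whatever the signs in $\varphi^+-\varphi^-$. Both conversions rest on this fact.

\subsection{BN to SPN}
We first write the marginals of a weak BN in the form required by Lemma~\ref{lem:factor}.

\begin{lemma}\label{lem:bnlocal}
If $\eta=\eta(\Delta,\kappa)$ is small enough, every $\eta$-weak BN has local polynomials $\varphi^\pm$ such that $\Pr_\cB(\e)=\mu(\e)\exp(\varphi^+-\varphi^-)$ on evidence.
\end{lemma}
\begin{proof}
Write $\Pr(x_i\mid\x_{Pa(i)})=\mu(x_i)(1+h_i(\x))$. Then $|h_i|\le\eta/\kappa$, and $h_i$ depends only on the family $\{i\}\cup Pa(i)$. Let $G'$ join two indices when their families intersect. Its degrees are at most $a=(\Delta+1)^2$. Put $\delta=1/(3a^22^{a+1})$ and $T=\delta\kappa/\eta$, and take $\eta$ small enough that $T\ge4$. Fix $\e$. For $I\subseteq1{:}N$ and complex $t_i$ with $|t_i|\le T$, define
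\[
Z_I(\mathbf t)=\mathbb E_\mu\Bigl[\prod_{i\in I}(1+t_ih_i)\Bigm|\e\Bigr].
\]
Then $\Pr_\cB(\e)=\mu(\e)Z_{1:N}(\mathbf 1)$.

We show by induction on $|I|$ that $Z_I\ne0$ and $|Z_I/Z_{I\setminus\{i\}}-1|\le1/2$ for $i\in I$. The base case is $Z_\varnothing=1$. For the induction step, expand the product, and group the terms containing $t_ih_i$ by the $G'$-component $J$ of $i$ among their indices. Let $J^+$ consist of $J$ and its neighbors. Since $\mu(\cdot\mid\e)$ is a product distribution,
\[
Z_I=Z_{I\setminus\{i\}}+\sum_{\substack{i\in J\subseteq I\\ J\text{ connected}}}
\mathbb E_\mu\Bigl[\prod_{j\in J}t_jh_j\Bigm|\e\Bigr]Z_{I\setminus J^+}.
\]
There are at most $a^{2k}$ sets $J$ of size $k$. For each, the expectation has modulus at most $\delta^k$, and the induction hypothesis gives $|Z_{I\setminus J^+}/Z_{I\setminus\{i\}}|\le2^{(a+1)k}$. Hence $|Z_I/Z_{I\setminus\{i\}}-1|\le\sum_{k\ge1}3^{-k}=1/2$, as claimed.

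It follows that $Z_I$ has an analytic logarithm that vanishes at $\mathbf t=0$ and has modulus at most $|I|$. Define
\[
\Psi_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\log Z_I,
\qquad\text{so that}\qquad\log Z_{1:N}=\sum_{J\ne\varnothing}\Psi_J.
\]
If $J$ splits into two nonempty parts with no $G'$-edge between them, then $\log Z_I$ is additive over the parts, and $\Psi_J=0$. Also, $\Psi_J$ vanishes whenever $t_i=0$ for some $i\in J$. Thus $\tau\mapsto\Psi_J(\tau\mathbf 1)$ has a zero of order at least $|J|$ at the origin. It is bounded by $|J|2^{|J|}\le4^{|J|}$ for $|\tau|\le T$, so the Schwarz lemma gives $|\Psi_J(\mathbf 1)|\le(4/T)^{|J|}$.

Now let $\e$ vary. For connected $J$, $\Psi_J(\mathbf 1)$ depends only on the evidence on the union $W_J$ of the families of $J$. This set is connected in $G$, contains $J$, and has size at most $(\Delta+1)|J|$. The events $e_i=1$, $e_i=0$ and $e_i=*$ have characteristic functions
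\[
\lambda_i(1-\lb_i),\qquad\lb_i(1-\lambda_i),\qquad\lambda_i\lb_i.
\]
Interpolating with them writes $\Psi_J(\mathbf 1)$ as a polynomial in which every monomial involves exactly the variables $W_J$ and has degree between $|W_J|$ and $2|W_J|$. The absolute values of its coefficients sum to at most $5^{|W_J|}(4/T)^{|J|}$.

Let $\varphi$ be the sum of these polynomials. A monomial of degree $k$ receives contributions from at most $2^k$ sets $J$, each of size at least $k/(2\Delta+2)$. Its coefficient in $\varphi$ therefore has modulus at most $\bigl(10(4/T)^{1/(2\Delta+2)}\bigr)^k$. This is at most $\beta^k$ for small enough $\eta$. Split $\varphi=\varphi^+-\varphi^-$ by sign.
\end{proof}

\begin{proof}[Proof of the upper bound in Thm.~\ref{thm:bn}]
Combine Lemmas~\ref{lem:bnlocal} and~\ref{lem:factor} with Lemma~\ref{lem:budget} for $q(z)=1/(1-\gamma z)$. With $R=A-B\succeq0$, we obtain
\begin{equation}\label{eq:bn}
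\Pr\nolimits_\cB(\e)=L\,\exp(R)\prod_{uv}P_{uv}.
\end{equation}
The series involved converge absolutely on Boolean inputs. Indeed, $\xi_v$ has no constant term, so $\xi_v\at{2}\le2\gamma\,\xi_v\at{2r}\le1/8$. Consequently $R\at{2}\le A\at{2}\le(d+2)n$ and $(P_{uv}-1)\at{2}\le1$.

Truncate $R$ and every $P_{uv}$ at degree $K=\lceil\log_2((2d+2)n/\varepsilon)\rceil$. On Boolean inputs, Eq.~\ref{eq:tail} shows that $R$ decreases by at most $2^{-K}(d+2)n$, and that each $P_{uv}$ decreases by a factor of at most $1+2^{-K}$. There are at most $dn$ edges, so Eq.~\ref{eq:bn} is multiplied by a number in $[\exp(-\varepsilon),1]\subseteq[1-\varepsilon,1]$.

A monomial $m$ takes only the values $0$ and $1$ on these inputs. If $R_m\ge0$ is its coefficient in $R$, the truncated expression therefore equals
\[
L\prod_{\substack{m\text{ connected}\\ \deg m\le K}}\bigl(1+(\exp(R_m)-1)\,m\bigr)\prod_{uv}(P_{uv})_{\le K}.
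\]
This is a product of nonnegative sums of monomials. By Eq.~\ref{eq:count}, its size as a tree is $(N/\varepsilon)^{O(1)}$. Apply Lemma~\ref{lem:const}, keeping the coefficients as edge weights and attaching $\lambda_1$ and $\lb_1$ to the two copies of the top product. The result is a tree of height four.
\end{proof}

\subsection{Removing Subtraction}
Truncation destroys exact validity. To restore it we need a way to subtract a small correction that has exponentially many terms. For $t>1$, let
\[
\Phi_t=\prod_v\Bigl(1+\frac{z_v}{t-1}\Bigr).
\]

\begin{lemma}\label{lem:absorb}
Let $h$ have a positive circuit of size $s$, and let $c\ge h\at{t}$. Then a positive circuit of size $O(s+n)$ agrees with $\Phi_t\cdot(c-h)$ on $\{0,1\}^n$.
\end{lemma}

\begin{algorithm}[htb]
\caption{Remove a Subtraction}\label{alg:absorb}
\begin{algorithmic}[1]
\REQUIRE Positive circuit for $h$ with binary products, $t>1$, $c\ge h\at{t}$
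\ENSURE Positive circuit equal to $\Phi_t\cdot(c-h)$ on Boolean inputs
\FOR{each node $g$, children before parents}
\STATE if $g$ is a constant, $\hat g\leftarrow0$
\STATE if $g=z_v$, $\hat g\leftarrow t\prod_{u\ne v}(1+z_u/(t-1))$
\STATE if $g=\sum_jw_jg_j$, $\hat g\leftarrow\sum_jw_j\hat g_j$
\STATE if $g=g_1g_2$, $\hat g\leftarrow g_2\at{t}\,\hat g_1+g_1\hat g_2$
\ENDFOR
\STATE \textbf{return} $(c-h\at{t})\,\Phi_t+\hat h$
\end{algorithmic}
\end{algorithm}

\begin{proof}
Make all products binary and run Alg.~\ref{alg:absorb}. We check by induction that $\hat g=\Phi_t\cdot(g\at{t}-g)$ on Boolean inputs. This is clear for constants. For an indicator it follows from $(1+z/(t-1))(t-z)=t$ for $z\in\{0,1\}$. For a sum it follows by linearity, and for a product from
\[
g_1\at{t}g_2\at{t}-g_1g_2=g_2\at{t}\,(g_1\at{t}-g_1)+g_1\,(g_2\at{t}-g_2).
\]
All new weights are nonnegative. The $n$ products in Line 3 have total size $O(n)$ when prefixes and suffixes are shared, and Lines 4 and 5 add $O(s)$.
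\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:mix}]
Let $f$ be the polynomial computed by the given circuit. Representing each node as a difference of two positive nodes gives
\[
4^Nf\prod_v(1-z_v/2)=f^+-f^-,
\]
where $f^\pm$ have positive circuits of size $O(s+N)$. On evidence, $\Phi_2\prod_v(1-z_v/2)=1$, and $\mathrm{unif}=4^{-N}\Phi_2$ by Eq.~\ref{eq:mu}. Hence
\begin{equation}\label{eq:mix}
(1-\varepsilon)\,\mathrm{unif}+\varepsilon f
=4^{-N}\bigl(\varepsilon\,\Phi_2f^++\Phi_2\cdot(1-\varepsilon-\varepsilon f^-)\bigr).
\end{equation}
Lemma~\ref{lem:absorb} applies to the last term whenever $\varepsilon\le1/(1+f^-\at{2})$. Since $f(\e)=p(\e)$, Lemma~\ref{lem:const} with zero error yields the valid SPN.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conp}]
An SPN is invalid exactly when, for some $\e$ and some $i$ with $e_i=*$, its value differs from the sum of its values at $e_i=0$ and $e_i=1$. After denominators are cleared node by node, the difference is an integer computed by a circuit of polynomial size. It has at most exponentially many bits. If it is nonzero, it is therefore nonzero modulo some prime with polynomially many bits. That modulus, together with $\e$ and $i$, certifies invalidity.

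For hardness, take a CNF formula and write its truth value as an arithmetic formula $\psi(\lambda_1,\ldots,\lambda_N)$. Put $f=\psi\prod_i(1-\lambda_i\lb_i)$. Then $f$ agrees with $\psi$ on states and vanishes on all other evidence. It satisfies the equations that define validity if and only if the CNF is unsatisfiable. These equations are linear and hold for $\mathrm{unif}$, so the same is true of $(1-\varepsilon)\mathrm{unif}+\varepsilon f$.

Eq.~\ref{eq:mix} holds for any $f$. With $\varepsilon=1/(1+f^-\at{2})$, it gives a positive circuit for this function. The circuit is built in polynomial time, and its weights have polynomially many bits because $f$ is a formula. Finally, introduce a new variable $X_0$, replace each constant leaf $c$ by $c\lambda_0$, and multiply the root by $\lambda_0$. The resulting SPN is valid if and only if the CNF is unsatisfiable.
\end{proof}

\subsection{DPP to SPN}
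We now combine the two tools. Lemma~\ref{lem:factor} handles the negative terms of degree $O(\log n)$, which can be listed. The remaining negative terms have small total weight, so Lemma~\ref{lem:absorb} handles them all at once.

\begin{lemma}\label{lem:exact}
Let $F$ be a polynomial of degree at most $n$. Suppose that $F=\exp(\varphi^+-\varphi^-)$ as formal series, where $\varphi^\pm$ are local and easy. Then a positive circuit of size $n^{O(1)}$ agrees with $\mu F$ on all evidence.
\end{lemma}
\begin{proof}
Take $A$, $B$ and $P_{uv}$ from Lemma~\ref{lem:factor}. They are easy. Put $K=\lceil\log_2((4d+4)n)\rceil$ and
\begin{gather*}
E=\prod_v\sum_{k=0}^K(\gamma z_v)^k,\qquad
C=B_{>K}+\sum_v\ell\bigl((\gamma z_v)^{K+1}\bigr),\\
M=\exp\bigl((A-B)_{\le K}+A_{>K}\bigr)\prod_{uv}P_{uv}.
\end{gather*}
Multiplying Eq.~\ref{eq:factor} by $\prod_v(1-(\gamma z_v)^{K+1})$ gives
\begin{equation}\label{eq:EF}
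EF=M\exp(-C)=M\cosh C-M\sinh C.
\end{equation}
The polynomial $(A-B)_{\le K}$ is nonnegative and has only connected monomials. By Eq.~\ref{eq:count} it has $n^{O(1)}$ terms, so it is easy. Hence $M$, $C$, $\cosh C-1$ and $\sinh C$ are easy. By Eq.~\ref{eq:tail} and $\gamma r=1/2$,
\[
C\at{r}\le2^{-K}(2d+1)n+n\,\ell(2^{-K-1})\le2^{-K}(2d+2)n\le\tfrac12.
\]

The left side of Eq.~\ref{eq:EF} is a polynomial of degree at most $D=n(K+1)$, so truncating at degree $D$ does not change it. Let $H=(\sinh C)_{\le D}$. Since $(M\sinh C)_{\le D}=M_{\le D}H-(M_{\le D}H)_{>D}$, we obtain the exact polynomial identity
\begin{equation}\label{eq:exact}
EF=\bigl(M(\cosh C-1)\bigr)_{\le D}+(M_{\le D}H)_{>D}+M_{\le D}\,(1-H).
\end{equation}
The first two summands have degree at most $2D$. They have positive circuits of size $n^{O(1)}$, as do $M_{\le D}$ and $H$. Moreover, $H\at{r}\le\sinh(1/2)<1$. Multiply Eq.~\ref{eq:exact} by $\Phi_r$ and apply Lemma~\ref{lem:absorb} to $\Phi_r\cdot(1-H)$. This gives a positive circuit of size $n^{O(1)}$ that agrees with $\Phi_rEF$ on Boolean inputs.

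Finally, $\Phi_rE=\prod_vq(z_v)$ for a function $q$ with $q(0)=1$ and
\[
0<q(1)\le\frac{1+\kappa/4}{1-\gamma}\le(1+\kappa/4)^2\le1+\kappa.
\]
By Lemma~\ref{lem:budget}, $\mu F=L\,\Phi_rEF$ on evidence.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:dpp}]
Take $\eta=\kappa\beta^2/(16\Delta)$. Expanding the product and using the definition of a DPP gives
\[
p(\e)=\mathbb E_p\prod_i\bigl(\lb_i+(\lambda_i-\lb_i)X_i\bigr)
=\det\bigl(\mathrm{diag}(\lb)+\mathrm{diag}(\lambda-\lb)\,Q\bigr).
\]
The $i$th diagonal entry is $\pi_i\lambda_i+(1-\pi_i)\lb_i$, which is positive on evidence. Divide each row by its diagonal entry. On evidence we get $p(\e)=\mu(\e)F$, where $F=\det(\mathrm{Id}+Y)$, $Y_{ii}=0$, and
\[
Y_{ij}=\Bigl(\frac{\lambda_i(1-\lb_i)}{\pi_i}-\frac{\lb_i(1-\lambda_i)}{1-\pi_i}\Bigr)Q_{ij}\qquad(i\ne j).
\]
The polynomial $F$ has degree at most $2N=n$. Since $Y$ has no constant term,
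\[
\log F=\sum_{k\ge1}\frac{(-1)^{k+1}}{k}\operatorname{tr}(Y^k).
\]
Expand each trace over the closed walks of $G$, and each entry of $Y$ into its four terms. Collect the positive contributions in $\varphi^+$ and the negative ones in $-\varphi^-$. Both series are easy: write $Y$ as a difference of two matrices of nonnegative polynomials, and carry the two signs separately through the matrix products. Only $k\le D$ affects the degrees up to $D$.

Every monomial involves exactly the variables visited by its walk, so it is connected. Consider a monomial of degree $j$ that involves $X_i$. It arises only from closed walks of length $k\ge j/2$ that visit $i$. There are at most $k\Delta^k$ such walks, and each contributes at most $(4\eta/\kappa)^k/k$. The coefficient in either series is therefore at most
\[
\sum_{k\ge j/2}(\beta^2/4)^k\le2(\beta/2)^j\le\beta^j.
\]
Thus $\varphi^\pm$ are local. Lemmas~\ref{lem:exact} and~\ref{lem:const} give an SPN of size $N^{O(1)}$ with $\cS(\e)=p(\e)$ for all $\e$. Such an SPN is valid by definition.
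\end{proof}

\subsection{Normal Form}
It remains to bound the size of a normal form, from below for our examples and from above in Thm.~\ref{thm:isolated}. There are a constant $\alpha>0$ and an infinite family of $3$-regular bipartite graphs in which every set $U$ of at most half the vertices has at least $\alpha|U|$ outgoing edges. The Ramanujan graphs of \citet{mss} are one such family. Let $G$ be a member with $N$ vertices. The distance between two edges is the least distance between their endpoints.

\begin{lemma}\label{lem:lower}
Fix $0<|\rho|<1$. Suppose that $p(x_i,x_j)=\frac14(1+\rho(-1)^{x_i+x_j})$ for every edge $ij$ of $G$. Suppose also that the pairs $(X_i,X_j)$ on any set of edges at mutual distance at least $3$ are independent. Then every complete and consistent SPN $\cS$ satisfies
\[
1-\mathrm{TV}(p,\Pr\nolimits_\cS)\le O(|\cS|^2)\,\sigma^{\alpha N/126},
\qquad\sigma=\tfrac12\bigl(\sqrt{1+\rho}+\sqrt{1-\rho}\bigr)<1.
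\]
\end{lemma}
\begin{proof}
Pass to a complete and decomposable SPN of size $O(|\cS|^2)$ with binary products. Call a node \emph{balanced} if its scope has size in $(N/3,2N/3]$. We claim that each node with scope larger than $2N/3$ computes a sum $\sum_wf_wg_w$ over balanced nodes $w$. Here $f_w$ is the function computed at $w$, and $g_w\ge0$ depends only on the other variables in the scope. At a sum node, the claim follows by induction and completeness. At a product node, the child with the larger scope is either balanced or covered by induction, and decomposability lets us absorb the other child into the $g_w$. Applied at the root, the claim shows that $\Pr_\cS$ is a mixture of $O(|\cS|^2)$ distributions $\nu$. Each $\nu$ is a product across some cut with at least $N/3$ variables on both sides.

Fix such a $\nu$. At least $\alpha N/3$ edges cross its cut. At most $14$ vertices lie within distance $2$ of a given edge, and they meet at most $42$ edges. We can therefore greedily select $k\ge\alpha N/126$ crossing edges at mutual distance at least $3$.

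Let $\mathbf y$ and $\mathbf y'$ be the values of their endpoints on the two sides. The matrix $\bigl(\sqrt{p(\mathbf y,\mathbf y')}\bigr)$ is the $k$th tensor power of a $2\times2$ matrix with operator norm $\sigma$. The vectors $\bigl(\sqrt{\nu(\mathbf y)}\bigr)$ and $\bigl(\sqrt{\nu(\mathbf y')}\bigr)$ have unit length. Marginalization cannot increase total variation distance, so
\[
\sum_\x\min(p(\x),\nu(\x))\le\sum_{\mathbf y,\mathbf y'}\sqrt{p(\mathbf y,\mathbf y')\,\nu(\mathbf y)\,\nu(\mathbf y')}\le\sigma^k.
\]
The lemma follows because $\min(p,\Pr_\cS)\le\sum_\nu\min(p,\nu)$ at every state.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sep}]
Take $\Delta=3$, $\kappa=1/2$ and the constant $\eta<1/6$ from the proof of Thm.~\ref{thm:dpp}. Let $Q$ have $1/2$ on the diagonal, $\eta$ on the edges of $G$ and $0$ elsewhere. Its eigenvalues lie in $(0,1)$, so it defines an $\eta$-weak DPP $p$. Thm.~\ref{thm:dpp} gives (a).

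Each variable is uniform, and $p(X_i=X_j=1)=1/4-\eta^2$ on every edge. This is the table in Lemma~\ref{lem:lower} with $\rho=-4\eta^2$. On the endpoints of edges at mutual distance at least $3$, the kernel is block diagonal. All its principal minors factor, so the pairs are independent. Lemma~\ref{lem:lower} gives (b) for a small enough $c>0$ and all large $N$ in the family.
\end{proof}

\begin{proof}[Proof of the lower bound in Thm.~\ref{thm:bn}]
We may assume $\eta\le1/4$. Direct all edges of $G$ from one side to the other. Give the sources uniform distributions, and give each sink $j$ the CPD
\[
\Pr(X_j=1\mid\x_{Pa(j)})=\frac12+\frac\eta3\sum_{i\in Pa(j)}(2x_i-1).
\]
This BN is $\eta$-weak. Each edge has the table in Lemma~\ref{lem:lower} with $\rho=2\eta/3$. The sinks of edges at mutual distance at least $3$ have disjoint parent sets, so the pairs are independent and the lemma applies.
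\end{proof}

For the upper bound we need a semantics that does not assume decomposability. Expand a nonzero valid SPN as $\sum_mc_mm$, with $c_m\ge0$. Choose one indicator $\omega_i\in\{\lambda_i,\lb_i\}$ for each variable. For a monomial $m$, let $\x^\omega(m)$ be the state in which $\omega_i$ is true exactly when $\omega_i$ occurs in $m$.

\begin{proposition}\label{prop:or}
If $m$ is drawn with probability $c_m/\cS\at{1}$, then $\x^\omega(m)$ has distribution $\Pr_\cS$, for every choice of $\omega$.
\end{proposition}
\begin{proof}
For $J\subseteq1{:}N$, let $\e$ be the evidence that sets $\omega_i=0$ for $i\in J$ and all other indicators to $1$. Then $\cS(\e)/\cS\at{1}$ is the probability that no $\omega_i$ with $i\in J$ occurs in $m$. By validity, it is also the probability under $\Pr_\cS$ that all these $\omega_i$ are false. These probabilities determine a distribution by inclusion and exclusion.
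\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:isolated}]
Suppose that a monomial $m$ with $c_m>0$ contains both indicators of $X_i$ or neither. Switching the choice of $\omega_i$ then changes $\x^\omega(m)$ in coordinate $i$ alone. Both states lie in the support by Proposition~\ref{prop:or}, contrary to the hypothesis. So every monomial contains exactly one of the two indicators of each variable, possibly repeated.

Delete edges of weight zero, nodes that compute the zero polynomial, and unreachable nodes. A \emph{parse tree} is obtained by unfolding the network into a tree and keeping one child at each sum and all children at each product. Every parse tree of the root now contributes a monomial with positive coefficient, and every node occurs in one.

Consider an edge from a sum node $g$ to a child $g'$, and a variable $X_i$ in the scope of $g$ but not of $g'$. Choose an indicator $w$ of $X_i$ below $g$. A parse tree of the root that uses this edge must contain an indicator of $X_i$ outside that occurrence of $g$. This indicator is $w$. Otherwise, replacing the subtree at $g$ by one that contains $w$ would give a monomial with both indicators of $X_i$.

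For every such edge and variable, multiply $g'$ by $w$ on that edge. The new network is complete and has size $O(N|\cS|)$. The set of indicators in each parse tree is unchanged, so the values on evidence are unchanged. No parse tree contains both indicators of a variable, so the network is also consistent.
\end{proof}

\section{Discussion}
Thm.~\ref{thm:sep} shows that completeness and consistency are essential to the account of SPNs in \citet{zhao}. Some small valid SPNs are far from every small normal SPN. They therefore cannot be matched by a short run of VE that produces a normal SPN, whatever hidden variables the BN uses. Thm.~\ref{thm:bn} shows, for approximate answers, that CSI is not the only way for an SPN to escape high tree-width. The BN in its lower bound is a bipartite expander, its CPDs have no zeros, and every parent matters in every context.

Proposition~\ref{prop:or} explains what replaces CSI. Sum nodes still act as hidden variables, but several branches may now reach the same observed variable, and their effects combine by a logical OR. This is causal independence, as in noisy-OR diagnostic networks. There, negative findings are cheap while positive findings are costly \citep{heckerman}. A valid SPN is a model of this kind in which either value of each variable can serve as the negative finding.

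The results have limits. The constant $\eta$ is small, and we have not optimized it or the exponents in the size bounds. In Thm.~\ref{thm:mix}, the admissible $\varepsilon$ may be doubly exponentially small in $s$. The separation does not depend on that theorem. Our networks are guaranteed to be correct only on partial assignments, so fractional indicators, which encode soft evidence, are not covered. Finally, the SPNs in Thm.~\ref{thm:bn} need not be exactly valid. We do not know whether every weak BN is close in total variation to an exactly valid SPN of polynomial size.

\section{Conclusion}
Valid SPNs are exponentially more succinct than complete and consistent SPNs, even when the latter may approximate. Sums and products with nonnegative weights suffice to compute all marginals of weak DPPs exactly, and those of weak BNs approximately, at any tree-width. Since validity is coNP-complete, no polynomial-time test recognizes all valid SPNs unless $\mathrm P=\mathrm{NP}$. A natural next step is to find trainable families that are valid by construction and contain the networks built here.

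\end{document}
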